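# GRAPHICAL MARGINALS OF BOUNDED SIZE IN COVARIANCE SELECTION MODELS

Claude

*Autonomous unpublished manuscript*

It is shown that every set of $k\ge2$ variables in a covariance selection model is contained in a set of at most $2^{k^c}$ variables whose class of marginal distributions is again exactly a covariance selection model. The constant $c$ is absolute, so the bound does not depend on the graph. Exponential growth in $k$ is unavoidable. A version holds for homogeneous mixed models when all discrete variables are retained, whereas no such bound exists for heterogeneous mixed models or contingency tables.

*Key words and phrases.* Graphical models, covariance selection, marginalization, collapsibility, hidden variables, graph minors.

**0. Introduction.** A graphical model often involves many more variables than can be observed, and one then needs to know what it says about a small set $A$ of them. Frydenberg (1990), extending Asmussen and Edwards (1983), determined when the marginal model on $A$ is the graphical model of the induced subgraph. For covariance selection models this property, collapsibility, holds precisely when each component of the complement of $A$ has a complete boundary. When it fails one may enlarge $A$ until it holds [Madigan and Mosurski (1990)], but already in a cycle this can require all the variables.

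If edges may be added, the conditional independences in the marginal are described by the *marginal graph*, in which those boundaries are made complete [see Castillo, Ferrándiz and Sanmartín (1998)]. In general, however, the marginal distributions satisfy further equations and inequalities, as in factor analysis. A model with completed boundaries is then only a relaxation, and it is used as such by Meng, Wei, Wiesel and Hero (2014). For Bayesian networks whose hidden variables have unrestricted state spaces, Evans (2016) reduced the hidden part to bounded size. That reduction merges hidden variables, which is not possible when each must be a single Gaussian variable.

We prove that in a covariance selection model all the further constraints disappear once a bounded number of suitable variables is retained. Whatever the graph, a set $A$ of $k\ge2$ variables is contained in a set $W$ of at most $2^{k^c}$ variables for which the marginal model *equals* the model of the marginal graph. No closure is taken and no exceptional parameters are excluded. To our knowledge no bound independent of the graph was known. Three consequences are:

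1. The marginal model on $W$ is a regular exponential family, so the relaxation given by the marginal graph is exact there.
2. Every covariance selection model with $k$ observed and arbitrarily many hidden variables has the same observable distributions as one with at most $2^{k^c}$ variables in all.
3. In a homogeneous mixed model, a set containing all discrete variables extends to a set whose marginal model is a full exponential family. The number of variables added is bounded in terms of the size of the set and the number of cells.

Some graphs require $|W|\ge2^{(k-1)/4}$. We have not determined the best exponent $c$.

Section 1 fixes notation and states the graph theory that we use. Sections 2 and 3 give two ways in which hidden variables can produce all possible interactions on their boundary. Section 4 combines them into a sufficient condition involving only connectivity and tree-width. The main theorem, the lower bound and the mixed case are in Section 5.

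Replacing a large part of a graph with small boundary by a small equivalent part is an idea from kernelization [Bodlaender et al. (2016)], and Kratsch and Wahlström (2020) obtain a bounded marginal graph preserving the minimum cuts between subsets of $A$. Imitating a contraction by a strong interaction is taken from Colin de Verdière (1998). The structures of Sections 3 and 4 are related to the unavoidable minors of Geelen and Joeris (2016). The single exponential bound rests on an additional operation, called crossing below, which is not a minor operation.

**1. Preliminaries and notation.** Graphs $G=(V,E)$ are finite, simple and undirected. For $B\subset V$ we write $G_B$ for the induced subgraph, $G-B$ for $G_{V\setminus B}$, $\mathrm{bd}(B)$ for the set of neighbours of $B$ outside $B$, and $\mathrm{cl}(B)=B\cup\mathrm{bd}(B)$. Connected sets are nonempty. An *$S$-path* is a path with distinct ends in $S$ and no inner vertex in $S$. The *marginal graph* $G^W$ has vertex set $W$, two vertices being adjacent when a $W$-path joins them.

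Let $\mathscr Q(G)$ be the space of quadratic forms spanned by the squares $x_\alpha^2$ and the products $x_\alpha x_\beta$ with $\alpha\beta\in E$. The *covariance selection model* $\mathscr M(G)$ consists of the Gaussian distributions with arbitrary mean whose concentration form is a positive definite member of $\mathscr Q(G)$. Its class of marginals on $W$ is $\mathscr M(G)_W$.

A form $q$ is *admissible* for $S\subset V$ if it is positive definite on the subspace $x_S=0$. We then let $q_S(x_S)$ be its minimum over the other variables, that is, its Schur complement. Put

$$\mathscr R(G,S)=\{q_S:\ q\in\mathscr Q(G)\text{ admissible for }S\}.$$

Both the minimization and the check of admissibility may be done in stages. In particular $q$ is positive definite if and only if it is admissible and $q_S$ is positive definite. Hence the concentration forms in $\mathscr M(G)_S$ are the positive definite members of $\mathscr R(G,S)$. Minimizing separately over each component of $G-W$ shows that $\mathscr R(G,W)\subset\mathscr Q(G^W)$.

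DEFINITION 1.1. A set $W$ is *exact* in $G$ if $\mathscr R(G,W)=\mathscr Q(G^W)$. A set $S$ is *saturated* in $G$ if $\mathscr R(G,S)$ contains every quadratic form in $x_S$.

If $W$ is exact, then $\mathscr M(G)_W=\mathscr M(G^W)$. A set with at most one element is saturated. If a set is saturated in a subgraph of $G$, then all its subsets are saturated in $G$.

LEMMA 1.2. *The two ends of a path form a saturated set.*

PROOF. For a single edge this is clear. Otherwise take on the inner vertices a positive definite tridiagonal matrix with nonzero entries on the edges. The corner entry of its inverse is nonzero. The coefficients on the two end edges can therefore be chosen to give any cross term, and the squares of the end variables are free. □

A *minor* of $G$ is represented by disjoint connected *branch sets*, one for each of its vertices, with an edge of $G$ between the appropriate branch sets for each of its edges. A row or column of a grid minor means the union of the corresponding branch sets. Besides the theorems of Menger, Hall and Brouwer we use the following results.

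(G1) There is a polynomial $p$ such that every graph of tree-width greater than $p(n)$ has an $n\times n$ grid minor [Chekuri and Chuzhoy (2016)].

(G2) Let $1\le s\le g$, $n>s(g+2s)$ and $|S|=s$. Suppose $G$ has an $n\times n$ grid minor, and that for no row can fewer than $s$ vertices meet all paths from $S$ to that row. Then $G$ has a $g\times g$ grid minor in which each of the first $s$ branch sets of the first column contains a vertex of $S$ [Marx, Seymour and Wollan (2017), 2.1].

(G3) In a graph of tree-width at most $w$, a family of connected sets without $m+1$ disjoint members can be met by at most $m(w+1)$ vertices [Robertson and Seymour (1986), Section 8].

(G4) Among the connected sets that avoid a given set $S$ and have at most $r$ boundary vertices, at most $4^r$ maximal ones contain any given vertex. This is the bound on important separators, applied after adding a vertex joined to all of $S$ [Marx (2006), Chen, Liu and Lu (2009); see Cygan et al. (2015), Chapter 8].

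(G5) For fixed $L$, the sets $R$ that can be joined to $L$ by $|R|$ disjoint paths are the independent sets of a matroid [Perfect (1968)].

**2. Saturation under contraction and crossing.** In this section $S$ is fixed, and we describe changes of the graph that can be imitated within the model.

DEFINITION 2.1. A *move* is one of the following operations.

(i) Delete a vertex outside $S$, or an edge not contained in $S$.

(ii) Contract a vertex outside $S$ into a neighbour.

(iii) (*Crossing.*) Let $\alpha,\gamma_1,\dots,\gamma_m,\beta$ be a path with $m\ge1$ and all $\gamma_j\notin S$. For each $j$ let $\omega_j$ be a neighbour of $\gamma_j$ off the path; the $\omega_j$ need not be distinct. Suppose that any two distinct vertices among $\alpha,\beta,\omega_1,\dots,\omega_m$ are adjacent, except possibly $\alpha$ and $\beta$. Contract each $\gamma_j$ into $\omega_j$ and add the edge $\alpha\beta$.

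The vertices named in (ii) and (iii) are said to be *touched*.

Call a compact set $\Theta$ of forms in $x_S$ *approximable* in $G$ if for every $\varepsilon>0$ there is a continuous map $\theta\mapsto q^\theta$ from $\Theta$ to the admissible forms in $\mathscr Q(G)$ with $\|q_S^\theta-\theta\|<\varepsilon$ on $\Theta$.

We shall use one limit repeatedly. Let $q$ be a form in two groups of variables $x$ and $v$, let $U_n\to U$, and let $J_n$ be positive definite with $J_n^{-1}\to0$. Then

$$\min_v\{q(x,v)+(v-U_nx)'J_n(v-U_nx)\}\longrightarrow q(x,Ux),\tag{2.1}$$

and the form in braces is eventually positive definite in $v$. This follows by substituting $u=v-U_nx$. The conclusion is uniform over compact continuous families when the assumed limits are uniform.

LEMMA 2.2. (a) *If a closed ball of forms is approximable in $G$, its centre belongs to $\mathscr R(G,S)$.*

(b) *If $G'$ is obtained from $G$ by moves, every set approximable in $G'$ is approximable in $G$.*

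PROOF. (a) Let $\theta_0$ be the centre and take $\varepsilon$ equal to the radius. The map $\theta\mapsto\theta_0+\theta-q_S^\theta$ sends the ball into itself, and at a fixed point $q_S^\theta=\theta_0$.

(b) It suffices to treat one move, and deletions are immediate. For the other moves, lift $q\in\mathscr Q(G')$ linearly to a form $\tilde q$ by placing each product on an edge of $G$ from which its edge arose. In (iii) the term $x_\alpha x_\beta$ is left as it is. If $\gamma$ is contracted into $\omega$, then $\tilde q+n(x_\gamma-x_\omega)^2$ belongs to $\mathscr Q(G)$, and by (2.1) its minimum over $x_\gamma$ tends to $q$.

For a crossing, put $v=(x_{\gamma_1},\dots,x_{\gamma_m})'$, let $D$ be the adjacency matrix of a path on $m$ vertices, and set

$$J_n=n^{m+1}I+n^mD,\qquad b_n=n^{m+1}(x_{\omega_1},\dots,x_{\omega_m})'+n^m(x_\alpha e_1+\tau_nx_\beta e_m).$$

Every term of

$$(v-J_n^{-1}b_n)'J_n(v-J_n^{-1}b_n)=v'J_nv-2v'b_n+b_n'J_n^{-1}b_n\tag{2.2}$$

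lies in $\mathscr Q(G)$, except possibly $2\tau_nn^{2m}(J_n^{-1})_{1m}\,x_\alpha x_\beta$. Now

$$n^{2m}(J_n^{-1})_{1m}=n^{2m}(-n^m)^{m-1}/\det J_n\longrightarrow(-1)^{m-1}.$$

For large $n$ we can therefore choose $\tau_n$, bounded in $n$ and linear in $q$, so that this term cancels the corresponding term of $\tilde q$. The sum of $\tilde q$ and (2.2) then belongs to $\mathscr Q(G)$. Since $J_n^{-1}b_n\to(x_{\omega_1},\dots,x_{\omega_m})'$, its minimum over $v$ tends to $q$.

Both constructions are continuous in $q$ and converge uniformly on compact sets. Minimizing next over the remaining variables outside $S$ proves (b). □

COROLLARY 2.3. *If $S$ can be made complete by moves, then $S$ is saturated in $G$.*

The next lemma says that a path can supply a new edge even when its vertices are also used for contractions.

LEMMA 2.4. *Let $S\subset T\subset V$. Let $G'$ be obtained from $G$ by contracting disjoint connected sets $B_\omega\ni\omega$ into $\omega$, for $\omega\in T$, and deleting some other vertices. Suppose that a $T$-path $P$ joins two nonadjacent vertices of $G$ and that none of its inner vertices remains in $G'$. Then moves touching no vertex of $G'-T$ produce $G'$ with possibly some additional edges inside $T$, and the resulting graph has more edges inside $T$ than $G$.*

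PROOF. Contract each component of $B_\omega\setminus\{\omega\}$ to one vertex, called a satellite of $\omega$. It is adjacent to $\omega$. At the vertices of $P$ due for deletion, delete the edges not on $P$ and contract these vertices along $P$. Delete the other vertices due for deletion.

There is now a $T$-path whose ends are nonadjacent in $G$ and whose inner vertices are satellites. Allowing any satellites to be contracted into their owners first, choose such a path $\alpha,\gamma_1,\dots,\gamma_m,\beta$ with $m$ least. If $m=0$, we have a new edge.

Otherwise let $\omega_j$ be the owner of $\gamma_j$. If $\omega_j$ were equal to $\alpha$ or $\beta$, or nonadjacent in $G$ to one of them, contracting $\gamma_j$ would give a shorter path of the required kind. If $\omega_i\ne\omega_j$ were nonadjacent in $G$, contracting $\gamma_i$ and $\gamma_j$ would do the same. Hence a crossing applies and adds $\alpha\beta$.

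In either case, finish by contracting the remaining satellites. □

**3. Marginalization along a ladder.** Corollary 2.3 does not cover a long strip observed at both ends, and we treat this case directly.

DEFINITION 3.1. A *ladder* of width $t$ and length $m$ has vertex set $\{1,\dots,t\}\times\{1,\dots,m\}$. Its edges are those of the $t$ *rails* $(a,1),\dots,(a,m)$, together with an arbitrary connected graph on each *layer* $\{1,\dots,t\}\times\{j\}$. A graph *has a ladder between* the $t$-sets $L$ and $R$ if it has a ladder minor in which the branch sets of the first layer contain one vertex of $L$ each, and those of the last layer one vertex of $R$ each.

The sweeping argument in the next proof goes back to Robertson and Seymour (1986).

LEMMA 3.2. *Let the $t$-sets $L$ and $R$ be joined by $t$ disjoint paths. Suppose there are $mt$ disjoint connected sets $Y_j$, where $m\ge2$, each meeting every path from $L$ to $R$. Then there is a ladder of length $m$ between $L$ and $R$.*

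PROOF. Pass to a minor, keeping the vertices of $L\cup R$ distinct, that satisfies the hypothesis with as few vertices and edges as possible. Let $\mathscr P$ be any system of $t$ disjoint paths from $L$ to $R$.

No edge of $\mathscr P$ lies inside a set $Y_j$, since it could be contracted. Every other edge lies inside some $Y_j$, since otherwise it could be deleted. Thus $\mathscr P$ is unique. It also covers all vertices, since a vertex off $\mathscr P$ could be deleted or contracted into a neighbour in its set $Y_j$.

Place a marker at the start of each path. Suppose that on every unfinished path the marked vertex has an unreached neighbour other than its successor. Following these edges from path to path gives a cycle of paths, possibly of length one. Rerouting along it contradicts uniqueness. We can therefore advance the markers one at a time to $R$, always leaving a vertex whose only unreached neighbour is its successor.

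The ends of each edge outside $\mathscr P$ are then marked simultaneously at some time. Hence the times at which $Y_j$ contains a marked vertex form an interval. No time belongs to more than $t$ of these intervals, so $m$ of them are disjoint. The corresponding sets meet all the paths, in disjoint stretches occurring in the same order on each path. Contracting along the paths gives the ladder. □

LEMMA 3.3. *There is a positive integer $c_0$ such that, if $G$ has a ladder of width $t$ and length $c_0t^7$ between $L$ and $R$, then $\mathscr R(G,L\cup R)$ contains every form*

$$q_1(x_L)+q_2(x_R)+2x_R'Fx_L\tag{3.1}$$

*with $F$ invertible.*

PROOF. By Lemma 1.2 we may take $t\ge2$. By Lemma 2.2 it suffices to show that a small ball about the given form is approximable in a minor of the ladder.

Starting from $L$, we keep a present vertex on each rail. Suppose rails $a$ and $b$ are joined in two layers lying ahead. Contracting along the rails through these layers produces a triangle. It consists of the present vertices $\alpha,\beta$ of the two rails and a new vertex $\gamma$, which becomes the present vertex of rail $a$. We call this a *step*. The triangle supports any multiple of $x_\alpha x_\beta$, as well as the penalty

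$$n(x_\gamma-u_1x_\alpha-u_2x_\beta)^2.$$

Each step introduces one new variable, so the sum of all penalties has the form required in (2.1). In the limit each step imposes $x_\gamma=u_1x_\alpha+u_2x_\beta$. We may thus regard the rails as carrying $t$ registers, initially holding $x_L$. Three steps exchange the registers on two rails, through the assignments $y\leftarrow y+z$, $z\leftarrow y-z$, $y\leftarrow y-z$.

Divide the layers into blocks of $6t^2$. The pairs of rails joined in at least six layers of a block form a connected graph, because every layer has an edge across any given bipartition. Within the block we may perform three steps on any one such pair.

Given two registers, keep the second fixed and move the first by exchanges. In each block, either the set of rails that the first can reach grows, or one of these rails is joined to the rail of the second. So within $t$ blocks we can perform a step on any prescribed ordered pair of registers.

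Fix a schedule that passes $3t^2+1$ times through all ordered pairs of registers. It uses $O(t^7)$ layers, and the final arrangement of registers on rails does not depend on the coefficients of the scheduled steps. In the first pass leave the registers unchanged and insert the cross terms of $q_1$. Its squares are placed directly on $L$.

By Gaussian elimination, any invertible matrix is a product of at most $2t^2$ row additions and scalings. A matrix near the identity is a product of $t^2$ of them with continuously varying coefficients. The remaining passes can therefore apply any invertible linear map, with coefficients continuous near any given map.

Do the same from $R$, inserting $q_2$ and leaving the registers unchanged. The rails then carry $\Pi x_R$ for a fixed permutation matrix $\Pi$. Arrange that from the left they carry $\Pi Fx_L$. On each rail keep one edge between the two present vertices, and put on it twice the product of its variables. By (2.1) the resulting Schur complement tends to (3.1), uniformly on a small ball. □

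Put $\ell(t)=2c_0t^8$.

THEOREM 3.4. *Let the $t$-sets $L$ and $R$ be joined by $t$ disjoint paths. If there are $\ell(t)$ disjoint connected sets each meeting every path from $L$ to $R$, then $L\cup R$ is saturated.*

PROOF. Lemma 3.2 gives a ladder of length $2c_0t^7$. Its two halves occupy disjoint vertex sets of $G$ and are joined by $t$ rail edges. Let $y$ and $z$ be the variables at the left and right ends of these edges.

Given (3.1), let $D$ be diagonal with entries in $\{0,\frac12\}$ and with the rank of $F$. Choose invertible $U_1,U_2$ with $F=U_2'D(I-D^2)^{-1}U_1$. By Lemma 3.3 the two halves realize exactly the two bracketed forms in

$$[\tilde q_1(x_L)+2y'U_1x_L+y'y]+2z'Dy+[\tilde q_2(x_R)+2z'U_2x_R+z'z],$$

for arbitrary $\tilde q_1,\tilde q_2$. The middle term is placed on the joining edges. The sum is positive definite in $(y,z)$, and its minimum has cross term $2x_R'Fx_L$. A suitable choice of $\tilde q_1$ and $\tilde q_2$ gives (3.1). □

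EXAMPLE 3.5. Let $W$ be an $a\times a$ box in a square lattice, surrounded by at least $\ell(4a)$ concentric cycles. Apply Theorem 3.4 to these cycles and to disjoint outward rays from the rim of $W$. It follows that $\mathscr M(G)_W$ is exactly the model of the box with its rim made complete.

**4. A sufficient condition for saturation.** Fix $S$ with $s\ge2$ elements, and let $Y\subset V\setminus S$ be connected. A *fan* for $Y$ is a system of $s$ disjoint paths in $G-Y$ from $S$ to $\mathrm{bd}(Y)$, where a path may be a single vertex. We call $Y$ *linked* if it has a fan, and *tight* if moreover $|\mathrm{bd}(Y)|=s$. By Menger's theorem:

(4.1) $Y$ is linked if and only if $|\mathrm{bd}(Z)|\ge s$ for every connected $Z$ with $Y\subset Z\subset V\setminus S$.

Each path of a fan has exactly one vertex in $S$. If $Y\subset Z$ and $Z$ is tight, each path of a fan for $Y$ meets $\mathrm{bd}(Z)$ exactly once, and the rest of it lies in $Z$. These final portions can be attached to any fan for $Z$. Consequently:

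(4.2) Let $Z$ be tight, and change the graph outside $Z$ by deleting vertices, contracting edges and adding edges. If $Z$ is still linked, then it is still tight and its linked subsets are still linked.

To *close in* on a linked set $Z$ is to contract the paths of a fan into their first vertices and delete everything else outside $S\cup Z$. The set $Z$ remains linked.

Until Theorem 4.4, $G_0$ is a graph of tree-width at most $w$ in which $S$ is not saturated, and $M=\ell(s)+2$.

DEFINITION 4.1. A *configuration* $(G,H,\mathscr Y)$ consists of a graph $G$ obtained from $G_0$ by moves, a set $H$ of vertices called *hubs*, and a nonempty family $\mathscr Y$ of disjoint linked sets, such that:

(i) no vertex of $G$ outside $T=S\cup H$ has been touched;

(ii) if $H\ne\varnothing$, every $Y\in\mathscr Y$ is tight and $H\subset\mathrm{bd}(Y)$.

In a configuration $S$ is not complete, by Corollary 2.3, and $G-T$ is a subgraph of $G_0$. Further, $|H|\le s$, and each hub is the last vertex of a path in every fan for a member of $\mathscr Y$. These fans therefore have no inner vertices in $T$.

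LEMMA 4.2. *If a configuration has $|\mathscr Y|\ge M$, then some member of $\mathscr Y$ is avoided by an $S$-path with nonadjacent ends.*

PROOF. Suppose first that there is a hub $\delta\notin S$. From any vertex of $S$, follow its fan path towards a member of $\mathscr Y$, stop in the first member encountered, and continue through that member to $\delta$. Thus any two vertices of $S$ are joined by an $S$-path meeting at most two members, and the claim follows.

Now let $H\subset S$. Suppose that each of $M$ members $Y_1,\dots,Y_M$ meets every $S$-path with nonadjacent ends. We show that $S$ is saturated in $G_0$.

Take nonadjacent $\alpha,\beta\in S$, discard the rest of $S$, and shrink each $Y_j$ to a point. The vertices $\alpha$ and $\beta$ are connected, and all these points are cut vertices between them. They are therefore linearly ordered from $\alpha$ to $\beta$. One set lies between two others exactly when it separates them in $G-S$. So, up to reversal, the order does not depend on the pair, and we number the sets accordingly.

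Every nonadjacent pair now has a left and a right member. A path from a left vertex to $Y_j$ that avoids the rest of $S$ meets $Y_1,\dots,Y_{j-1}$, and the symmetric statement holds on the right. The sets $L$ and $R$ of left and right vertices are disjoint, and we may assume $t=|L|\ge|R|$.

In a fan for $Y_M$, the paths from $L$ meet $Y_1,\dots,Y_{M-1}$. Let $L'$ be the set of their second vertices. In a fan for $Y_1$, the paths from $R$ meet $Y_2,\dots,Y_M$. Let $R'$ be the set of their second vertices. Fewer than $|R|$ vertices miss one path of each kind and one of $Y_2,\dots,Y_{M-1}$. Hence $R'$ is joined to $L'$ by $|R|$ disjoint paths in $G-S$.

Some $t$-subset of $Y_{M-1}$ is also joined to $L'$ by disjoint paths. By (G5) the same is true of a $t$-set $R''$ with $R'\subset R''\subset R'\cup Y_{M-1}$. Each vertex of $R'$ reaches $Y_M$ without meeting the other sets. Therefore each of $Y_1,\dots,Y_{M-1}$ meets every path from $L'$ to $R''$ in $G-S$. By Theorem 3.4, $L'\cup R'$ is saturated in $G-S$.

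Let $X$ be the vertex set of $G-S$. Form $\hat G_0$ from $G_0$ by deleting $X\setminus(L'\cup R')$ and making $L'\cup R'$ complete. Any form on $L'\cup R'$ can be realized on the subgraph $G-S$ of $G_0$, so $\mathscr R(\hat G_0,S)\subset\mathscr R(G_0,S)$.

No vertex of $X$ was touched in passing from $G_0$ to $G$. The same moves thus apply to $\hat G_0$, if we omit deletions of edges that are absent or lie inside $X$. Contracting afterwards $L'$ into $L$ and $R'$ into $R$ makes $S$ complete. By Corollary 2.3, $S$ is saturated in $\hat G_0$ and hence in $G_0$, a contradiction. □

Together with Lemma 2.4, this lets us gain one edge inside $S$ while keeping one member of $\mathscr Y$. To repeat the operation we need families nested inside tight sets.

LEMMA 4.3. *There is an integer $N\ge M$, with $\log N$ bounded by a polynomial in $s$ and $w$, for which the following holds. From a configuration with $N<|\mathscr Y|\le N^{s^2}$, further moves lead to a configuration $(G',H',\mathscr Z)$ in which $\mathscr Z$ consists of $n_1$ tight sets, each containing at least $n_2$ members of $\mathscr Y$ that are linked in $G'$, where*

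$$n_1,n_2\ge M,\qquad|\mathscr Y|\le Nn_1n_2.$$

PROOF. We change the configuration in rounds and call the members of the current family *clusters*. A cluster will always be a member of $\mathscr Y$ or a tight set containing a linked member of $\mathscr Y$. By (4.2) this property persists as long as the cluster is kept.

Each round either produces $\mathscr Z$ or increases lexicographically the triple

$$\bigl(|H|,\ |H\cap S|,\ \text{number of edges inside }T\bigr).$$

There are thus at most $2s^2(s+1)^2$ rounds. Put $r=4M(w+1)$. As the steps below show, one round divides the number of clusters by at most

$$\lambda_0=s\cdot8(r+1)\cdot(8Ms4^s)^r\cdot4^s.$$

Let $\lambda=\lambda_0^{2s^2(s+1)^2}$, and let $N$ be the least integer with $N\ge2r\lambda$ and $N\ge4\lambda s^2\log N$. Then $\log N$ is polynomially bounded, and at least $|\mathscr Y|/\lambda\ge2r$ clusters are present throughout. A round consists of four steps.

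*Step 1.* If there is a hub $\delta\notin S$, keep a fraction at least $1/s$ of the clusters having fans in which the path to $\delta$ starts at the same $\alpha\in S$. This $\alpha$ is not a hub. If $\alpha$ and $\delta$ are adjacent, contract $\delta$ into $\alpha$. The clusters remain linked, $|H\cap S|$ increases, and the round ends.

*Step 2.* Let $n$ be the number of clusters. Apply (G3) in $G-T$ to the connected sets containing more than $n/(4M)$ clusters. We obtain a set $C$ of at most $r$ vertices such that each component of $G-T-C$ contains at most $n/(4M)$ clusters. At least $n/2$ clusters avoid $C$.

We claim that there is a $T$-path $P$ with nonadjacent ends such that the components missed by $P$ contain at least $n/(8(r+1))$ clusters.

If $H\not\subset S$, follow a fan path from the vertex $\alpha$ of Step 1 towards $\delta$. If it enters a component containing a cluster, go through the first such component directly to $\delta$. This path meets at most one component containing clusters, which suffices.

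If $H\subset S$, call a component heavy if it contains at least $n/(8(r+1))$ clusters. If there are $M$ heavy components, apply Lemma 4.2 to them, with no hubs. Otherwise take any $S$-path with nonadjacent ends; one exists through any cluster. It meets at most $r+1$ components, and these contain at most $n/4+n/8$ clusters. At least $n/8$ clusters lie in the other components, and the claim is proved.

Let $X$ be the union of the components missed by $P$, and $O$ the union of the others. Keep only the clusters in $X$.

*Step 3.* We remove the vertices of $C$ one at a time. Let $\gamma\in C$ still be present. If at least half the clusters are linked in $G-\gamma$, keep these and delete $\gamma$.

Otherwise, by (4.1), at least half the clusters lie in connected sets $Z\subset V\setminus(S\cup\{\gamma\})$ having fewer than $s$ boundary vertices in $G-\gamma$. Take these sets maximal. Each contains a cluster, so it is tight in $G$ and has $\gamma$ on its boundary.

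If two of these sets intersect, each contains a boundary vertex of the other. By (G4), each therefore meets fewer than $s4^s$ others. Greedy colouring gives a disjoint subfamily containing a fraction at least $1/(2s4^s)$ of all the clusters. Let $n'$ be the number of clusters it contains.

(a) Suppose some $Z$ in the subfamily contains at least $n'/(4M)$ clusters. Keep these and close in on $Z$. Then $\gamma$ is contracted into $S$. All hubs lie in $\mathrm{cl}(Z)$, so they remain distinct, although some may be contracted into $S$. If $|H\cap S|$ increases, the round ends. Otherwise go on to the next vertex of $C$.

If (a) fails, no $Z$ in the subfamily contains a hub. Indeed, a hub is adjacent to every cluster, so such a $Z$ would contain all clusters except the at most $s$ that meet $\mathrm{bd}(Z)$. Hence $H\cup\{\gamma\}\subset\mathrm{bd}(Z)$ for every $Z$ in the subfamily. Two cases remain.

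(b) The sets containing fewer than $M$ clusters account for at least $n'/2$ clusters. There are then at least $n'/(2M)$ of them. Take them as the new clusters and add $\gamma$ to $H$. The round ends.

(c) The sets containing at least $M$ clusters account for at least $n'/2$ clusters. Let their numbers of clusters be $a_1\ge a_2\ge\cdots$. Since (a) fails, $\sum_{j>M}a_j\ge n'/4$. So $ja_j\ge n'/(4\log n')$ for some $j>M$. Let $\mathscr Z$ consist of the first $j$ sets, and put $n_1=j$ and $n_2=a_j$. Then

$$n_1n_2\ge\frac{|\mathscr Y|}{4\lambda s^2\log N}\ge\frac{|\mathscr Y|}{N},$$

and the conclusion of the lemma holds.

*Step 4.* If the round is still running, all of $C$ has disappeared. No edge joins what remains of $O$ to what remains of $X$. Choose a fan for each cluster. A fan path that meets $O$ must run from $S$ through $O$ to a hub outside $S$.

Classify the clusters by the set of ends of these paths, and keep the largest of the at most $4^s$ classes. All clusters in this class may use the same paths through $O$. Contract these paths into $S$ and delete the rest of $O$. If there was such a path, $|H\cap S|$ increases.

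If there was none, the round has only deleted vertices outside $T$ and contracted vertices outside $T$ into $T$. No inner vertex of $P$ remains. By Lemma 2.4 the moves of the round can be replaced by moves giving the same graph, apart from added edges inside $T$, and with more edges inside $T$ than at the start of the round. In every case the triple has increased. □

THEOREM 4.4. *Let $G_0$ have tree-width at most $w$, let $|S|=s\ge2$, and let $N$ be as in Lemma 4.3. If $G_0$ contains $N^{s^2}$ disjoint linked sets, then $S$ is saturated.*

PROOF. Suppose not. We prove the following by induction on $|\mathscr Y|$. For every configuration with $M\le|\mathscr Y|\le N^{s^2}$, there are an integer $p\ge1$ with $|\mathscr Y|\le N^{2p-1}$, a member $Y\in\mathscr Y$, and moves that add at least $p$ edges inside $S$ and end with a graph on $S\cup Y$ in which $Y$ is untouched and linked.

If $|\mathscr Y|\le N$, close in on the member supplied by Lemma 4.2 and apply Lemma 2.4 with $T=S$. This gives $p=1$.

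Otherwise apply Lemma 4.3. Since $n_1n_2\le|\mathscr Y|$, both $n_1$ and $n_2$ are smaller than $|\mathscr Y|$. The induction hypothesis for $\mathscr Z$ adds at least $p_1$ edges and ends with a graph on $S\cup Z$ for some $Z\in\mathscr Z$. The net changes are of the kind described in (4.2), so $n_2$ members of $\mathscr Y$ inside $Z$ are still linked. They form a configuration without hubs, and the induction hypothesis adds at least $p_2$ further edges. Finally,

$$|\mathscr Y|\le Nn_1n_2\le N^{2(p_1+p_2)-1},$$

which completes the induction.

For $|\mathscr Y|=N^{s^2}$ we obtain $p>s^2/2$, more than the number of pairs in $S$. This is a contradiction. □

**5. Graphical marginals of $\mathscr M(G)$.** Call $G$ *irreducible over* $A$ if $V$ is the only exact set containing $A$. We first record what irreducibility excludes.

LEMMA 5.1. *Let $G$ be irreducible over $A$, where $|A|=k\ge2$.*

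(a) *If $B\subset V\setminus A$ is connected, then $\mathrm{bd}(B)$ is not saturated in $G_{\mathrm{cl}(B)}$.*

(b) *For any $C\subset V$, at most $\binom{|C|}2$ components of $G-C$ avoid $A$.*

(c) *The tree-width of $G$ is bounded by a polynomial $w(k)$.*

PROOF. For $B\subset V$ we have

$$\mathscr R(G,V\setminus B)=\mathscr Q(G-B)+\mathscr R(G_{\mathrm{cl}(B)},\mathrm{bd}(B)).$$

If (a) failed, $V\setminus B$ would therefore be exact.

If (b) fails, take a minimal family of components avoiding $A$ that has more members than there are pairs of vertices contained in the boundary of a member. By Hall's theorem, all but one of its members can be matched to distinct pairs in their own boundaries. This uses all the pairs. By Lemma 1.2 each matched component produces an arbitrary form on its pair. The complement of the union of the family is thus exact, a contradiction.

For (c), put $g=\ell(k)$ and $n=k(g+2k)+1$. By (G1) it suffices to exclude a grid minor of side $(k+1)n$. Suppose there is one. For $|C|\le k$, all rows and columns avoiding $C$ lie in one component $B(C)$ of $G-C$. Choose $S$ of least size $s$ with $B(S)\cap A=\varnothing$; the set $A$ itself is a candidate. Put $B=B(S)$. Then $S=\mathrm{bd}(B)$, and $s\ge2$ by (a).

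One of $k+1$ disjoint $n\times n$ subgrids avoids $S$, and it lies in $B$. Suppose that a set $C$ with $|C|<s$ meets all paths in $G_{\mathrm{cl}(B)}$ from $S$ to a row of this subgrid. Some column of the large grid crosses that row and avoids $C$, so the row contains a vertex of $B(C)$. Every path from this vertex to $A$ first reaches $S$ within $\mathrm{cl}(B)$, and hence meets $C$. Thus $B(C)\cap A=\varnothing$, contrary to the choice of $S$.

Now (G2) gives a $g\times g$ grid minor of $G_{\mathrm{cl}(B)}$ with $S$ at the start of its first $s$ rows. Apply Theorem 3.4 to the subgraph representing these rows, with its columns as the connected sets. It follows that $S$ is saturated, contradicting (a). □

We can now prove the main theorem.

THEOREM 5.2. *There is an absolute constant $c$ with the following property. For every graph $G$ and every set $A$ of $k\ge2$ vertices, there is an exact set $W\supset A$ with $|W|\le2^{k^c}$. In particular, the covariance selection models satisfy*

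$$\mathscr M(G)_W=\mathscr M(G^W).$$

PROOF. Let $W$ be a minimal exact set containing $A$. An exact set of $G^W$ is exact in $G$, because Schur complements and marginal graphs can both be formed in stages. So $G^W$ is irreducible over $A$. It remains to bound the size of an irreducible graph, which we again call $G$.

Let $\mu_s$ be the greatest size of a connected subset of $V\setminus A$ with at most $s$ boundary vertices, or $0$ if there is none. By Lemma 5.1(a), $\mu_1=0$. Let $X\subset V\setminus A$ be connected with boundary $S$ of size $s$, where $2\le s\le k$.

By Lemma 5.1(a), (c) and Theorem 4.4, $G_{\mathrm{cl}(X)}$ has fewer than $N^{s^2}$ disjoint linked sets. By (G3), some $C\subset X$ meets all linked sets and satisfies $|C|+k\le\rho$, where $\rho$ depends only on $k$ and $\log\rho$ is bounded by a polynomial in $k$.

The components of $X\setminus C$ are not linked. By (4.1), each has at most $\mu_{s-1}$ vertices. By Lemma 5.1(b), applied to $C\cup S$, there are at most $\rho^2$ of them. Hence

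$$\mu_s\le\rho+\rho^2\mu_{s-1},$$

and so $\mu_k\le\rho^{2k}$. Finally, $G-A$ has at most $\binom k2$ components, each of size at most $\mu_k$. This gives $|V|\le k+k^2\rho^{2k}\le2^{k^c}$ for a suitable $c$. □

COROLLARY 5.3. *Every marginal of a covariance selection model on $k\ge2$ variables is the marginal of a covariance selection model with at most $2^{k^c}$ variables. In particular, there are only finitely many such marginal models.*

PROOF. We have $\mathscr M(G)_A=\mathscr M(G^W)_A$. □

The theorem concerns equality of models. By Theorem 5.4 of Frydenberg (1990), $W$ is a cut, and maximum likelihood estimation commutes with marginalization onto $W$, only when $G^W=G_W$.

The bound in Theorem 5.2 cannot be made subexponential.

PROPOSITION 5.4. *For every $k\ge2$ there are a graph with at least $2^{(k-1)/4}$ vertices and a $k$-set $A$ such that $\mathscr M(G)_W$ is not a covariance selection model for any $W$ with $A\subset W\ne V$.*

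PROOF. Let $m=\lfloor(k-2)/4\rfloor$. Take a path whose inner vertices form consecutive pairs numbered $1,\dots,2^m-1$. Pair $j$ has *level* $\nu$ if $2^\nu$ is the largest power of $2$ dividing $j$. For each level add four vertices. Join two of them to the first vertex of every pair of that level, and the other two to the second. Let $A$ consist of the added vertices, the ends of the path, and enough isolated vertices to make $|A|=k$. The graph has at least $2^{m+1}\ge2^{(k-1)/4}$ vertices.

Let $\gamma\notin W$ have the highest possible level. Let $\zeta_1,\zeta_2$ be its neighbours off the path, and let $\alpha_1,\alpha_2$ be the nearest vertices of $W$ on its two sides along the path. Between $\gamma$ and any other neighbour of $\zeta_1$ or $\zeta_2$ lies a pair of higher level, and both vertices of that pair are in $W$. So every $W$-path from $\alpha_i$ to $\zeta_j$ ends with the edge $\gamma\zeta_j$.

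It follows that the $(\alpha_i,\zeta_j)$ entry of the marginal concentration matrix is $b_iK_{\gamma\zeta_j}$, where $K$ is the full concentration matrix and $b_i$ does not depend on $j$. These four entries always form a singular matrix. Each can be nonzero, by Lemma 1.2, so in a covariance selection model they could also form a nonsingular one. □

We turn to mixed models. Now $V=\Delta\cup\Gamma$ consists of discrete and continuous vertices, $\mathscr I$ is the set of cells of the discrete variables, and the models are the classes of $G$-Markovian CG-distributions of Lauritzen and Wermuth (1989).

COROLLARY 5.5. *Consider the homogeneous model of $G$, let $A\supset\Delta$, and put $k=|A\cap\Gamma|+|\mathscr I|\ge2$. There is a set $W\supset A$ with at most $2^{k^c}$ continuous vertices whose marginal model is a full exponential family of homogeneous CG-distributions.*

PROOF. Fix a reference level for each discrete variable. For each complete subset of $\Delta$, including the empty set, form the products of indicators of one nonreference level for each of its variables. Let $z(i)$ be the vector of these at most $|\mathscr I|$ functions. Define $\tilde G$ by adding to $G_\Gamma$ a vertex for each function, joined to $\gamma\in\Gamma$ when the corresponding subset lies in $\mathrm{bd}(\gamma)$.

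By the interaction expansion of Lauritzen and Wermuth (1989), the log densities of the model are the normalized functions $b'z(i)-\frac12q(y,z(i))$, with $q\in\mathscr Q(\tilde G)$ positive definite in $y$.

Apply Theorem 5.2 in $\tilde G$ to $A\cap\Gamma$ together with the added vertices. This gives an exact set $\tilde W$, and we put $W=\Delta\cup(\tilde W\cap\Gamma)$. Integration replaces $q$ by $q_{\tilde W}$ and adds a constant not depending on $i$. By exactness, $q_{\tilde W}$ ranges over all members of $\mathscr Q(\tilde G^{\tilde W})$ that are positive definite in the remaining continuous variables. The marginal model thus consists of all probability densities whose logarithms lie in one finite-dimensional linear space. □

Our last example shows that Theorem 5.2 fails for heterogeneous models and for contingency tables.

EXAMPLE 5.6. Take a path $\gamma_0,\dots,\gamma_{2n}$ and a binary vertex $\delta$ joined to the vertices of even index. Let $A=\{\delta,\gamma_0,\gamma_{2n}\}$. If $A\subset W\ne V$, then $W$ has consecutive path vertices $\gamma_a,\gamma_b$ with $b\ge a+2$, and $\{\delta,\gamma_a,\gamma_b\}$ is complete in $G^W$.

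By Markov perfectness [Frydenberg (1990), Theorem 2.3], a graphical model equal to the marginal model would contain this triangle. It would then allow the association between $\gamma_a$ and $\gamma_b$, given the rest of $W$, to change sign with the level $i$ of $\delta$.

But $G$ has no triangles, so the interactions on the path edges do not depend on $i$. If the path variables are continuous, the marginal concentration between $\gamma_a$ and $\gamma_b$ is a constant divided by a positive determinant depending on $i$. If they are binary, their conditional $2\times2$ table is a product of fixed matrices and positive diagonal matrices, so the sign of its determinant does not depend on $i$. In both cases the only set containing the three variables of $A$ with a graphical marginal model is $V$ itself, however large $n$ is.
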